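# Trading observable rank for qubits in quantum linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the feature map held fixed, quantum linear classifiers become strictly more expressive as the rank of the observable grows. We ask how many qubits it costs to lower the rank when the feature map may be redesigned. For pure-state feature maps, lowering the rank by one turns out to cost essentially as much as lowering it from full rank. Specifically, let $2\le k<r$ and $k\le D/2$. The least dimension in which rank-$k$ observables reproduce all rank-$r$ classifiers on amplitude-encoded data in dimension $D$ is $(D-2k)^2/4+O(D)$. For small $k$, the number of qubits must therefore double. The lower bound holds for arbitrary feature maps, with no continuity or measurability assumption. With mixed states, rank one is reached with only $\lceil\log_2r\rceil+1$ extra qubits. As a consequence, a pure-state model that lowers the rank from $k+1$ to $k\le D/8$ without losing a classifier raises its VC dimension from $O(kD)$ to $\Omega(D^2)$.

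## 1 Introduction

A quantum linear classifier encodes its input in a quantum state, measures an observable, and compares the expectation value with a threshold [1, 2]. Its designer chooses both the encoding and the family of observables, and it is natural to ask whether a restriction on one can be offset by a better choice of the other.

Gyurik, van Vreumingen and Dunjko [3] proposed the rank of the observable as a parameter for structural risk minimization. They proved two statements about its effect on expressivity. If the states are fixed, then every extra unit of rank gives new classifiers [3, Proposition 6]. If the states may be changed, then every linear classifier can be realized with rank one [3, Proposition 7]. Applied to an $n$-qubit model, the second statement uses $2n+O(1)$ qubits, whatever the original rank.

This looks wasteful for observables of low rank. A rank-two observable has about twice as many parameters as a rank-one observable, so one might expect a few extra qubits to make up the difference. In this paper we determine the actual cost. The expectation is correct for mixed-state encodings. For pure-state encodings, which are the ones used in [1–3], the doubling cannot be avoided.

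**Our contributions.** We start from classifiers with observables of rank at most $r$ on amplitude-encoded data in dimension $D=2^n$. We seek one new feature map under which all of them can be realized with rank at most $k<r$.

1. For pure-state feature maps we show the following.

   (a) For $2\le k\le D/2$, the least possible dimension is $(D-2k)^2/4+O(D)$, for every $r>k$.

   (b) For $4\le k\le D/8$, the least possible number of qubits is exactly $2n-2$. For $k\le3$ and $n\ge5$, it lies between $2n-2$ and $2n$.

2. For mixed-state feature maps we show the following.

   (a) Rank one can always be reached with $n+\lceil\log_2r\rceil+1$ qubits.

   (b) For positive semidefinite observables and states of rank at most $s$, there is a sharp threshold. If $ks\ge r$, then dimension $sD$ suffices. If $ks<r$ and $2ks\le D$, then dimension $\frac1{2s}\binom{D-2ks}{2}$ is necessary.

We also derive consequences for the VC dimension and for finite sets of examples.

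**Related work.** The closest results are the two propositions of [3] described above. Iwama et al. [4] determined the number of qubits needed to realize a sign pattern when states and measurements are unrestricted: it is essentially half the logarithm of the sign rank. Jerbi et al. [5] proved qubit lower bounds for turning data re-uploading models into linear models. Recently, Bun and Juvekar [6] proved strong sign-rank bounds by studying representations over continuous domains. These results bound the dimension of the feature space and do not involve the rank of the observable. As Section 2.2 explains, such bounds cannot exceed $n$ qubits in our problem.

Rank-one factorizations have been studied under the names square-root rank and phaseless rank [7, 8]. There the numerical entries of a matrix must be reproduced, whereas we only require the labels. Nakayama et al. [9] truncate trained observables to low rank while keeping the feature map fixed.

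Our proof borrows three ideas. Lemma 9 is the classical argument of Terracini and Palatini on secant varieties (see [10]). The last step of Lemma 11 follows Timorin's treatment of smooth maps that send lines into hyperplanes [11]. The steps before it, which remove the smoothness assumption, use Járai's method for the regularity of functional equations [12]. That method needs a compactness condition, which we supply through a finite configuration of points and lines. We give all of these arguments in full.

**Organization.** Section 2 defines the models and the question. Section 3 states the lower bound, the matching constructions, and their consequences. The proofs are in Appendices A–C.

## 2 Background and motivation

We first fix notation, and then explain why the usual capacity measures do not answer our question.

### 2.1 Quantum linear classifiers

A *feature map in dimension $M$* assigns a density matrix $\Psi(x)$ on $\mathbb C^M$ to each input $x$. It has *state rank at most $s$* if every $\Psi(x)$ has rank at most $s$, and it is *pure* if $s=1$. With the convention $\operatorname{sign}(0)=+1$, we write
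$$
\mathcal C^{(\le k)}(\Psi)=\Big\{x\mapsto\operatorname{sign}\big(\operatorname{Tr}[\mathcal O\Psi(x)]-d\big)\ \Big|\ \mathcal O\in\mathrm{Herm}(\mathbb C^M),\ \operatorname{rank}\mathcal O\le k,\ d\in\mathbb R\Big\}.
$$
The subfamily with $\mathcal O\succeq0$ is denoted $\mathcal C_+^{(\le k)}(\Psi)$.

Our lower bounds already hold for *amplitude encoding*. Here the inputs are the unit vectors $x\in\mathbb R^D$, and $\Phi_{\rm amp}(x)=|x\rangle\langle x|$.

### 2.2 Changing the feature map

**Definition 1.** Let $M(D,r,k)$ be the least dimension of a pure feature map $\Psi$ with
$$
\mathcal C^{(\le r)}(\Phi_{\rm amp})\subseteq\mathcal C^{(\le k)}(\Psi).
$$

This is the notion of inclusion used in [3, Proposition 7]. The map $\Psi$ is arbitrary, and the new observable and threshold may depend on the old ones in any way.

One could try to bound $M(D,r,k)$ by comparing VC dimensions, using the following theorem.

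**Theorem 1 (Goldberg and Jerrum [13]).** *Suppose a family of classifiers is defined by one polynomial inequality of total degree at most $\Delta$ in the input and $p$ real parameters. Then its VC dimension is at most $2p\log_2(8e\Delta)$.*

Writing $\mathcal O=\sum_{i\le r}\lambda_i|v_i\rangle\langle v_i|$, we obtain
$$
\mathrm{VC}\big(\mathcal C^{(\le r)}(\Phi_{\rm amp})\big)=O(rD).\tag{1}
$$
Rank-one observables on $\mathbb C^M$ already shatter $M$ states. A comparison of VC dimensions therefore cannot give a lower bound beyond $O(rD)$.

Sign rank gives even less. The original family is linear in $D^2$ features and the new one is linear in $M^2$ features, so this comparison yields at best $M\ge D$. We will instead use the curvature of the decision boundaries.

## 3 Trading observable rank for qubits

We state the lower bound in Section 3.1 and the constructions in Section 3.2. In Section 3.3 we discuss what they mean for structural risk minimization.

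### 3.1 The cost of lowering the rank

The following is our main result. It is proved in Appendix A.

**Proposition 2.** *Let $k,s\ge1$, $r>ks$ and $D\ge2ks$. Let $\Psi$ be any feature map in dimension $M$ of state rank at most $s$. If $\mathcal C_+^{(\le r)}(\Phi_{\rm amp})\subseteq\mathcal C^{(\le k)}(\Psi)$, then*
$$
M\ge\frac1{2s}\binom{D-2ks}{2}.
$$
*The bound still holds if each classifier only has to be reproduced off its decision boundary.*

It follows from a statement about real quadratic forms. This says that saving one square in a threshold function requires quadratically many features.

**Proposition 3.** *Let $t\ge1$ and $\nu\ge t+2$, and let $f$ be any map from the open unit ball of $\mathbb R^\nu$ to $\mathbb R^m$. Suppose that for every $Y\in\mathbb R^{(t+1)\times\nu}$ there is a function $Q_Y=\beta-d$, with $\beta$ a quadratic form of rank at most $t$ on $\mathbb R^m$ and $d\in\mathbb R$, such that*
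$$
\|Yx\|<1\ \Rightarrow\ Q_Y(f(x))<0,\qquad \|Yx\|>1\ \Rightarrow\ Q_Y(f(x))\ge0 .
$$
*Then $m\ge\binom{\nu-t+1}{2}$.*

The idea is easiest to see for smooth $f$. The boundary $\|Yx\|=1$ is curved in $t$ directions, while the boundary $Q_Y=0$ is curved in at most $t-1$. The missing curvature has to come from the second derivatives of $f$. At a given point, these span a space of at most $m$ quadratic forms, and this one space must lower the rank of many different forms of rank $t$. We show that it must then have dimension at least $\binom{\nu-t+1}{2}$.

Most of the work lies in treating an arbitrary $f$. We replace part of its graph by the Zariski closure, and prove that for generic $Y$ the function $Q_Y$ is divisible there by an odd power of $\|Yx\|^2-1$. A smooth section of the closure can then take the place of $f$.

### 3.2 Constructions with pure and mixed states

The next proposition shows that the lower bound is tight for pure states. Part (ii) is a direct version of the rank-one realization in [3]. The proofs for this section are in Appendix B.

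**Proposition 4.** *The following statements hold.*

*(i) If $2\le k\le D/2$, then $M(D,r,k)\le\frac12\binom{D-2k+5}{2}+D+2$ for every $r$.*

*(ii) For every pure feature map $\Phi$ in dimension $D$, there is a pure feature map $\Psi$ in dimension $D^2$ with $\mathcal C^{(\le D)}(\Phi)\subseteq\mathcal C^{(\le1)}(\Psi)$.*

**Corollary 5.** *For $2\le k\le D/2$ and every $r>k$,*
$$
M(D,r,k)=\tfrac14(D-2k)^2+O(D),
$$
*with an absolute implied constant. Moreover, let $D=2^n\ge16$, $1\le k\le D/8$ and $r>k$. Then the number of qubits $\lceil\log_2M(D,r,k)\rceil$ lies between $2n-2$ and $2n$, and it equals $2n-2$ if $k\ge4$.*

For example, rank-five classifiers on $20$ qubits need $38$ qubits to be realized with rank four. The same $38$ qubits suffice for the classifiers of every rank.

Mixed states behave very differently.

**Proposition 6.** *Let $\Phi$ be a pure feature map in dimension $D$.*

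*(i) There is a feature map $\Psi$ in dimension $2rD$ with $\mathcal C^{(\le r)}(\Phi)\subseteq\mathcal C^{(\le1)}(\Psi)$.*

*(ii) If $ks\ge r$, there is a feature map $\Psi$ in dimension $sD$ and of state rank $s$ with $\mathcal C_+^{(\le r)}(\Phi)\subseteq\mathcal C^{(\le k)}(\Psi)$.*

**Remark.** Fix $r,k,s$ and consider $\mathcal C_+^{(\le r)}(\Phi_{\rm amp})$. By Propositions 2, 4 and 6, the required dimension is $O(D)$ if $ks\ge r$ and $\Theta(D^2)$ if $ks<r$. Rank can be moved cheaply from the observable to the state, but the product of the two ranks cannot be lowered cheaply.

### 3.3 Consequences for structural risk minimization

Suppose we lower the rank and redesign a pure feature map so that no classifier is lost. The following corollary shows that the resulting model has a much larger capacity than the original one. The proofs for this section are in Appendix C.

**Corollary 7.** *Let $k\le D/2$, and let $\Psi$ be a pure feature map with $\mathcal C^{(\le k+1)}(\Phi_{\rm amp})\subseteq\mathcal C^{(\le k)}(\Psi)$. Then*
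$$
\mathrm{VC}\big(\mathcal C^{(\le k)}(\Psi)\big)\ge\frac12\binom{D-2k}{2},\qquad\text{whereas}\qquad \mathrm{VC}\big(\mathcal C^{(\le k+1)}(\Phi_{\rm amp})\big)=O(kD).
$$

The obstruction also appears on finitely many examples once we ask for some margin, however small.

**Corollary 8.** *Let $r>ks$, $D\ge2ks$ and $2sM<\binom{D-2ks}{2}$, and let $g:(0,\infty)\to(0,\infty)$ be any function. Then there are finitely many inputs $x$, and finitely many pairs $(\mathcal O,d)$ with $0\preceq\mathcal O\preceq I$ and $\operatorname{rank}\mathcal O\le r$, for which the following task is impossible.*

*Assign to each $x$ a state $\Psi(x)$ of rank at most $s$ on $\mathbb C^M$. Assign to each $(\mathcal O,d)$ a pair $(\mathcal O',d')$ with $\operatorname{rank}\mathcal O'\le k$, $\|\mathcal O'\|\le1$ and $|d'|\le1$. Do this so that, whenever $\gamma=\langle x|\mathcal O|x\rangle-d$ is nonzero,*
$$
\operatorname{sign}(\gamma)\big(\operatorname{Tr}[\mathcal O'\Psi(x)]-d'\big)\ge g(|\gamma|).\tag{2}
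$$

Our proof gives no bound on the size of these finite sets, and we do not know whether the margin requirement can be dropped for finite sets. We also leave open the leading constant of $M(D,r,1)$, and the cost of lowering the rank when a small fraction of the inputs may be misclassified.

## A Proofs of Section 3.1

A property holds *generically* if its exceptions form a meager set. Balls are open unless stated otherwise. We use the following standard facts about subsets of manifolds [14].

- **(F1)** A meager subset of a product meets a generic fibre in a meager set (Kuratowski–Ulam). The same holds for the fibres of a submersion.
- **(F2)** The preimage of a meager set under a continuous open map is meager.
- **(F3)** For every non-meager set $A$, there is a ball $U$ such that $A$ is non-meager in every ball inside $U$. If $A$ has the Baire property, then it is comeager in some ball.
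- **(F4)** Projections of Borel sets have the Baire property. A Baire measurable map is continuous after restriction to a dense $G_\delta$ set.

Throughout, $P_Y(x)=\|Yx\|^2-1$.

### A.1 Smooth feature maps

**Lemma 9.** *Let $T$ be a real vector space of dimension $e\ge t$, and let $S$ be a linear space of quadratic forms on $T$. Suppose that for all $(\lambda_1,\dots,\lambda_t)$ in some ball of $(T^*)^t$, the form $\sum_i\lambda_i^2$ is congruent modulo $S$ to a form of rank at most $t-1$. Then $\dim S\ge\binom{e-t+2}{2}$.*

*Proof.* Let $\pi$ be the quotient map modulo $S$. Let $d_j$ be the maximum of $\dim\pi(\lambda_1T^*+\dots+\lambda_jT^*)$ over all linear forms $\lambda_i$. For any choice of signs, $d_j$ is the generic rank of the derivative of the polynomial map
$$
(\lambda_1,\dots,\lambda_j)\mapsto\pi\Big(\sum_{i\le j}\pm\lambda_i^2\Big).
$$
Hence the image of the given ball is a semialgebraic set of dimension $d_t$, and the forms of rank at most $t-1$ have an image of dimension $d_{t-1}$. The hypothesis gives $d_t\le d_{t-1}$.

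Choose $\lambda_1,\dots,\lambda_{t-1}$ attaining $d_{t-1}$. Adding a further summand $\lambda T^*$ cannot raise the dimension, whatever $\lambda$ is. So every quadratic form lies in $S+\sum_{i<t}\lambda_iT^*$. The common kernel of $\lambda_1,\dots,\lambda_{t-1}$ has dimension at least $e-t+1$, and $S$ restricts onto all quadratic forms on this kernel. ∎

For a ball $U\subset\mathbb R^\nu$, consider the manifold $Z=\{(x,Y):x\in U,\ P_Y(x)=0\}$. Let $\sigma:U\to\mathbb R^m$ be smooth. We call $(x,Y)\in Z$ *matched by $\sigma$* if, near $x$,
$$
\beta\circ\sigma-d=P_Y^{\mu}H\tag{3}
$$
for some quadratic form $\beta$ of rank at most $t$, some $d\in\mathbb R$, some odd $\mu\ge1$, and some smooth $H$ with $H(x)\ne0$.

**Lemma 10.** *If $\nu\ge t+2$ and $m<\binom{\nu-t+1}{2}$, then the pairs matched by $\sigma$ form a meager subset of $Z$.*

*Proof.* For $(x,Y)\in Z$, put $T=\{\xi:\langle Yx,Y\xi\rangle=0\}$. This space has dimension $e=\nu-1$, and $P_Y(x+\xi)=\|Y\xi\|^2$ for $\xi\in T$.

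Suppose (3) holds with $\mu=1$. Put $w=\sigma(x)$, and write $\beta(\cdot,\cdot)$ for the bilinear form of $\beta$. The first derivative of (3) gives
$$
\beta(w,\sigma'(x)\xi)=H(x)\langle Yx,Y\xi\rangle .
$$
So $\beta(w,\cdot)$ is nonzero, and its kernel contains $\sigma'(x)T$. This kernel is a hyperplane containing the radical of $\beta$, so $\beta$ has rank at most $t-1$ on it. The second-order terms of (3) along $T$ give
$$
H(x)\|Y\xi\|^2=\beta\big(w,\sigma''(x)[\xi,\xi]\big)+\beta\big(\sigma'(x)\xi\big).
$$
Therefore $(x,Y)$ belongs to the set $\mathcal F_1$ of pairs for which
$$
\|Y\xi\|^2=\phi\big(\sigma''(x)[\xi,\xi]\big)+\beta_0(\xi)\qquad(\xi\in T)
$$
for some linear functional $\phi$ on $\mathbb R^m$ and some form $\beta_0$ of rank at most $t-1$ on $\mathbb R^\nu$.

Suppose instead that (3) holds with $\mu\ge3$. Then $(x,Y)$ belongs to the set $\mathcal F_\mu$ of pairs with the following property: for some quadratic form $\beta$ on $\mathbb R^m$, the Taylor term of degree $2\mu$ of $\beta(\sigma(x+\xi))$ equals $\|Y\xi\|^{2\mu}$ on $T$.

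Each $\mathcal F_\mu$ is the projection of a closed subset of $Z$ times a Euclidean space, so it is a countable union of compact sets. It therefore suffices to show that it has no interior point.

Suppose $(x,Y)$ is an interior point. We have $\mathbb R^\nu=\mathbb Rx\oplus T$. Keep $x$ and $Yx$ fixed, and perturb the map $Y|_T:T\to(Yx)^\perp\cong\mathbb R^t$. This leaves $T$ unchanged, and $\|Y\xi\|^2$ runs through the forms $\sum_{i\le t}\lambda_i^2$ with $(\lambda_i)$ in a ball.

If $\mu=1$, apply Lemma 9 to the span of the $m$ coordinates of $\sigma''(x)$ restricted to $T$. This gives $m\ge\binom{\nu-t+1}{2}$, a contradiction.

If $\mu\ge3$, the forms $(\sum_i\lambda_i^2)^\mu$ lie in a fixed space of dimension at most $\binom{m+1}2$. By polynomial dependence, this then holds for all $(\lambda_i)$. So the space contains all powers $\lambda^{2\mu}$, and hence all forms of degree $2\mu$. It follows that
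$$
\binom{m+1}{2}\ge\binom{e+5}{6}\ge\frac12\binom{e+1}{2}^2 .
$$
The last inequality is $(e+2)(e+3)(e+4)(e+5)\ge90e(e+1)$, which holds because the difference is $e^4+14e^3-19e^2+64e+120>0$. This contradicts $m+1\le\binom{e+1}2$. ∎

### A.2 Linear relations along lines

We identify a subspace of $\mathbb R^N$ with its orthogonal projection matrix. By a *bundle* on an open set we mean a continuous map from a dense $G_\delta$ subset to the set of subspaces of $\mathbb R^N$.

Suppose $R$ is a projection of a Borel set and consists of pairs $(x,v)$ with $v\in\mathbb R^N$. Then $x\mapsto\operatorname{span}\{v:(x,v)\in R\}$ is Baire measurable. Indeed, the set of $x$ for which some $j$ such vectors span a member of a given open set of $j$-planes is again a projection of a Borel set, and so is the set where the span has dimension above $j$. By (F4), this map and its orthogonal complement restrict to bundles. This covers all the spans formed below.

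For $a\in\mathbb R^{\nu-1}$, put $\vec a=(1,a)$ and $\ell(x,a)=x+\mathbb R\vec a$. We only consider lines of this form. They form a manifold, and $(x,a)\mapsto\ell(x,a)$ is a submersion.

**Lemma 11.** *Let $E_0$ be a bundle on a ball $U_0\subset\mathbb R^\nu$, where $\nu\ge2$. Suppose that, for a non-meager set of lines $\ell$ meeting $U_0$, the spaces $E_0(x)$ with $x\in\ell$ do not span $\mathbb R^N$. Then there are a point $x^0$, a nonzero polynomial map $p:\mathbb R^{\nu-1}\to\mathbb R^N$, and a ball in $U_0\setminus\{x_1=x_1^0\}$ on which generically*
$$
p(a(x))\perp E_0(x),\qquad\text{where }(1,a(x))=\frac{x-x^0}{x_1-x^0_1}.
$$

*Proof.* We enlarge $E_0$ to a bundle that satisfies a functional equation, show that this bundle is smooth somewhere, and then differentiate.

*Step 1: a maximal pair.* Consider all systems consisting of

- balls $U\subseteq U_0$ and $W\subset\mathbb R^{\nu-1}$;
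- a bundle $E$ of constant dimension on $U$ that generically contains $E_0$;
- a bundle $F$ of constant positive dimension on the open set of lines $\ell(U,W)$;

such that $E(x)\perp F(\ell(x,a))$ for all $(x,a)\in U\times W$ where both are defined. Such a system exists. Take $E=E_0$, let $F(\ell)$ be the orthogonal complement of the span of $E_0$ along $\ell$, and localize using (F3). Fix a system with $\dim E+\dim F$ maximal.

For every ball $W'\subseteq W$ and generic $x\in U$, the spaces $F(\ell(x,a))$ with $a\in W'$ span $E(x)^\perp$. Otherwise, the complement of their span would give a system with a larger $E$ on smaller balls. In the same way, for every ball $U'\subseteq U$ and generic $\ell\in\ell(U',W)$, the spaces $E(y)$ with $y\in\ell\cap U'$ span $F(\ell)^\perp$.

We claim that for generic tuples $(x,a_1,\dots,a_N)\in U\times W^N$, and for generic tuples $(\ell,y_1,\dots,y_N)$ with $y_l\in\ell\cap U$,
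$$
\operatorname{span}_jF(\ell(x,a_j))=E(x)^\perp,\qquad \operatorname{span}_lE(y_l)=F(\ell)^\perp.\tag{4}
$$
For generic $x$ and $\ell$, the previous paragraph applies to all rational balls at once. We can therefore choose the $a_j$, or the $y_l$, one at a time in prescribed balls, raising the dimension of the span until it is full. So the tuples satisfying (4) are dense. They also form a relatively open subset of the comeager set on which all terms are defined. This proves the claim.

*Step 2: a functional equation.* A *star* at $x\in U$ is a tuple $\omega=(a_j,\tau_{jl})_{j,l\le N}$, with $a_j\in W$ and $\tau_{jl}\neq0$, whose *points* $y_{jl}=x+\tau_{jl}\vec a_j$ lie in $U$. Write $\mathbf E(x,\omega)=(E(y_{jl}))_{j,l}$.

Let $\Pi_i$ send a symmetric matrix to the spectral projection for its $i$ lowest eigenvalues. This map is smooth wherever those eigenvalues are separated from the rest. Define
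$$
h\big((E_{jl})\big)=\Pi_{\dim E}\Big(\sum_j\Pi_{\dim F}\Big(\sum_lE_{jl}\Big)\Big),
$$
where the sums are sums of matrices. The map $h$ is smooth on the open set $\mathcal N$ where all the required spectral gaps are positive. By (4) and (F2), a generic pair $(x,\omega)$ satisfies $\mathbf E(x,\omega)\in\mathcal N$ and
$$
E(x)=h(\mathbf E(x,\omega)).\tag{5}
$$

*Step 3: continuity.* Any such pair has a product neighbourhood $U_*\times S_*$ on which $\mathbf E$, where defined, stays in a compact subset of $\mathcal N$. By (F1), the set $G_*$ of those $x\in U_*$ for which (5) holds for generic $\omega\in S_*$ is comeager.

Let $x^{(i)}\in G_*$ converge to an arbitrary point $x\in U_*$. For generic $\omega\in S_*$, equation (5) holds at every $x^{(i)}$, and $\mathbf E(x,\omega)$ is defined. Hence $E(x^{(i)})$ converges to $h(\mathbf E(x,\omega))$. Since this applies to every convergent sequence, $E$ extends continuously to $U_*$.

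We may thus regard $E$ as continuous on a dense open set $U^\circ\subseteq U$. Let $\mathcal D$ be the set of pairs $(x,\omega)$ such that $x$ and all $y_{jl}$ lie in $U^\circ$ and $\mathbf E(x,\omega)\in\mathcal N$. This set is open and dense, and by continuity (5) holds on all of it.

*Step 4: a compact set closed under stars.* We construct a compact set $\Omega\subset U^\circ$ such that every $x\in\Omega$ has a star $\omega$ with $(x,\omega)\in\mathcal D$ and all its points in $\operatorname{int}\Omega$.

Take $\bar x\in U$, directions $a_1,\dots,a_N\in W$, and a small $\rho>0$. For each $j$, take numbers $c_{j,1},\dots,c_{j,N}$ within $\rho/10$ of $0$, and numbers $c_{j,N+1},\dots,c_{j,2N}$ within $\rho/10$ of $\rho$. Consider the points
$$
x^\alpha=\bar x+\sum_{j=1}^Nc_{j,\alpha_j}\vec a_j,\qquad\alpha\in\{1,\dots,2N\}^N .
$$
Replacing $\alpha_j$ by each of the $N$ indices in the opposite cluster gives $N$ points on the line $\ell(x^\alpha,a_j)$. This defines a star at $x^\alpha$ whose points $y_{jl}$ belong to the configuration, and it satisfies $|1-\tau_{jl}/\tau_{j1}|\le1/4$.

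For each $\alpha$, the map from the parameters $(\bar x,a,c)$ to $x^\alpha$ and its star is a submersion. Since $\mathcal D$ is open and dense, we can choose the parameters so that all of these finitely many pairs lie in $\mathcal D$.

Let $\Omega$ be the union of the closed balls of radius $\delta$ around the points $x^\alpha$. At $x=x^\alpha+z$ with $\|z\|\le\delta$, use the star with points
$$
x+\frac{\tau_{jl}}{\tau_{j1}}(y_{j1}-x)=y_{jl}+\Big(1-\frac{\tau_{jl}}{\tau_{j1}}\Big)z .
$$
These points lie within $\delta/4$ of the configuration, hence in $\operatorname{int}\Omega$. For small $\delta$, all the new pairs are still in $\mathcal D$.

*Step 5: Lipschitz continuity.* For small $z$, put $\Delta_zE(x)=E(x+z)-E(x)$ and $\theta(z)=\max_{x\in\Omega}\|\Delta_zE(x)\|$. Fix $x_*\in\Omega$ with a star $\omega_*$ from Step 4, and let $\Lambda$ be the derivative of $h$ at $\mathbf E(x_*,\omega_*)$. Since $E$ is continuous and $h$ is $C^1$, for all $(x,\omega)$ near $(x_*,\omega_*)$ and all small $z$ we have
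$$
\big\|\Delta_zE(x)-\Lambda\big((\Delta_zE(y_{jl}))_{j,l}\big)\big\|\le\tfrac12\max_{j,l}\|\Delta_zE(y_{jl})\|\le\tfrac12\theta(z).
$$

Average over $\omega$ with a smooth probability density $\chi$ supported near $\omega_*$. The map $(\tau,a)\mapsto\tau\vec a$ is a diffeomorphism for $\tau\ne0$, so each offset $y_{jl}-x$ has a smooth density. The average of $E(y_{jl})$ is thus a convolution with a smooth function, and the average of $\Delta_zE(y_{jl})$ is $O(\|z\|)$. Therefore
$$
\|\Delta_zE(x)\|\le C\|z\|+\tfrac12\theta(z)
$$
for $x$ near $x_*$. Finitely many such neighbourhoods cover $\Omega$, so $\theta(z)=O(\|z\|)$.

*Step 6: smoothness.* By Rademacher's theorem, $E$ is differentiable almost everywhere in $\operatorname{int}\Omega$, with bounded derivative. Take $x_*\in\operatorname{int}\Omega$ and $\chi$ as in Step 5. For each $x$ near $x_*$ and almost every $\omega$ in the support of $\chi$, the map $E$ is differentiable at all the points $y_{jl}$. By (5), it is then differentiable at $x$, and each partial derivative satisfies
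$$
\partial E(x)=\sum_{j,l}D_{jl}h(\mathbf E(x,\omega))\,\partial E(y_{jl}).
$$
Average with $\chi$, and in the term $(j,l)$ change variables from $(\tau_{jl},a_j)$ to $y=y_{jl}$. This gives
$$
\partial E(x)=\int\kappa(x,y)\,\partial E(y)\,dy,
$$
where $y$ ranges over a compact subset of $\operatorname{int}\Omega$. The kernel $\kappa$ is $C^i$ whenever $E$ is $C^i$ on $\operatorname{int}\Omega$. So $E\in C^i$ implies $E\in C^{i+1}$, and $E$ is smooth on $\operatorname{int}\Omega$.

*Step 7: the polynomial relation.* Let $\partial_a$ denote differentiation in the direction $\vec a$. Let $R_j(x,a)$ be the column space of
$$
\big[E(x),\ \partial_aE(x),\ \dots,\ \partial_a^jE(x)\big].\tag{6}
$$
Choose balls $U'\subset\operatorname{int}\Omega$ and $W'\subseteq W$ such that $R_0,\dots,R_{N+1}$ have constant dimensions on $U'\times W'$. Then $R_j=R_{j+1}$ for some $j\le N$. So $R_j$ is closed under $\partial_a$, and it is constant along each segment $\ell(x,a)\cap U'$.

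For a generic line $\ell$, the nonzero space $F(\ell)$ is orthogonal to $E$ on a dense subset of $\ell\cap U'$. It is then orthogonal to all derivatives of $E$ along $\ell$. Hence $\dim R_j<N$.

Fix $x^0\in U'$. At $x=x^0$, the matrix (6) is polynomial in $a$ and has rank less than $N$ for $a\in W'$. It therefore has a nonzero polynomial left null vector $p(a)$. For $a\in W'$, this vector is orthogonal to $E(x)$ for all $x\in\ell(x^0,a)\cap U'$. These segments cover a ball that avoids $\{x_1=x_1^0\}$, and $E$ generically contains $E_0$. ∎

### A.3 Proof of Proposition 3

*Step 1: the Zariski closure.* By the descending chain condition, we can choose a non-meager set $A$ for which the real Zariski closure $\Gamma\subseteq\mathbb R^\nu\times\mathbb R^m$ of $\{(x,f(x)):x\in A\}$ is minimal. Minimality gives the following property.

> (†) A polynomial in $(x,w)$ that vanishes on the graph of $f$ over a non-meager subset of $A$ vanishes on $\Gamma$.

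In particular, $\Gamma$ is irreducible. Since $A$ is non-meager, no nonzero polynomial in $x$ alone vanishes on $\Gamma$.

Among the monomials in $w$ of degree at most two, let $u_1,\dots,u_N$ be a maximal family that is linearly independent over $\mathbb R[x]$ as functions on $\Gamma$. Then there is a nonzero $q\in\mathbb R[x]$ such that every polynomial $Q(w)$ of degree at most two satisfies
$$
q(x)Q(w)=\sum_ic_i(x)u_i(w)\quad\text{on }\Gamma\tag{7}
$$
for some $c_i\in\mathbb R[x]$.

By generic smoothness in characteristic zero (see [15]), outside a proper algebraic subset $\Gamma$ is a manifold on which the projection to $x$ is a submersion and $q\neq0$. By (†), the graph of $f|_A$ meets that subset only over a meager set. Cover the rest of $\Gamma$ by countably many submersion charts, and apply (F3). After shrinking $A$, we obtain the following.

- There is a ball $U\supseteq A$ on which $q\ne0$, and $A$ is non-meager in every ball inside $U$.
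- There is a smooth chart $(x,\zeta)\mapsto(x,\sigma(x,\zeta))$ of $\Gamma$ on $U\times V$, where $V$ is a ball or a single point.
- The graph of $f|_A$ lies in the image of $U\times V_0$ for some compact $V_0\subseteq V$.

Let $K$ be the closure of this graph in $U\times\mathbb R^m$, and let $K_x$ be its fibre over $x$. The set $K$ lies in the chart, and by continuity
$$
P_Y(x)Q_Y(w)\ge0\quad\text{on }K.\tag{8}
$$

For each closed rational ball in $\mathbb R^m$, the set of $x$ for which $K_x$ meets it is closed. Following [16], remove the boundaries of all these sets from $U$, and call the remaining dense $G_\delta$ set $G$. It has the following property.

> (‡) If $x\in G$ and $w\in K_x$, then every neighbourhood of $w$ meets $K_{x'}$ for all $x'$ sufficiently close to $x$.

*Step 2: generic lines.* For each integer $b\ge0$, put
$$
E_b(x)=\operatorname{span}\Big\{\big(x_1^{\,j}u_i(w)\big)_{i\le N,\ 0\le j\le b}\ :\ w\in K_x\Big\}.
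$$
Shrink $G$ so that every $E_b$ is a bundle with domain $G$.

Suppose some $E_b$ satisfied the hypothesis of Lemma 11. Then
$$
\sum_i\Big(\sum_jp_{ij}(a(x))\,x_1^{\,j}\Big)u_i(f(x))=0
$$
on a non-meager subset of $A$. The inner sums are rational functions of $x$. They are not all zero, because $(x_1,a(x))$ are local coordinates and $p\ne0$. Clearing denominators and applying (†) contradicts the independence of the $u_i$.

On a line, every polynomial in $x$ is a polynomial in $x_1$. So a generic line $\ell$ meeting $U$ is *good*, in the following sense. If $c_i\in\mathbb R[x]$ and $\sum_ic_iu_i$ vanishes on the part of $K$ over $\ell\cap G$, then every $c_i$ vanishes on $\ell$.

*Step 3: generic decision boundaries.* Put $Z_Y=\{x\in U:P_Y(x)=0\}$. From now on, $Y$ ranges over the nonempty open set where $Z_Y\ne\emptyset$ and the last $\nu-1$ columns of $Y$ have rank $t+1$. Consider the manifold
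$$
\mathcal W=\{(x,Y,a):x\in Z_Y,\ Y\vec a=0\}.
$$
Its projections to $(x,Y)$ and to $Y$ are surjective submersions. For each triple in $\mathcal W$, the polynomial $P_Y$ vanishes on the whole line $\ell(x,a)$.

The projection of $\mathcal W$ to $(x,a)$ is open. Indeed, $x$ and $\vec a$ are linearly independent. So for $(x',a')$ near $(x,a)$ there is a matrix $L$ near the identity with $Lx'=x$ and $L\vec a'=\vec a$, and then $(x',YL,a')\in\mathcal W$.

By (F2) and (F1), for generic $Y$ a dense set of points of $Z_Y$ lie on good lines contained in $\{P_Y=0\}$. Moreover, $P_Y$ is irreducible because $t+1\ge2$, and $Z_Y$ has dimension $\nu-1$. So every polynomial vanishing on $Z_Y$ is a multiple of $P_Y$. A generic $Y$ therefore has the following property.

> (∗) If $c_i\in\mathbb R[x]$ and $\sum_ic_iu_i$ vanishes on the part of $K$ over $Z_Y\cap G$, then $P_Y$ divides every $c_i$.

*Step 4: the order of vanishing is odd.* Fix $Y$ satisfying (∗), and write (7) for $Q=Q_Y$. The polynomial $P_Y$ is negative at some point $x\in A$, and there $Q_Y(f(x))<0$. So the $c_i$ are not all zero. Let $P_Y^\mu$ be the largest power of $P_Y$ that divides all of them, and put
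$$
H(x,w)=\frac1{q(x)}\sum_i\frac{c_i}{P_Y^\mu}(x)\,u_i(w).
$$
Then $Q_Y=P_Y^\mu H$ on the chart. By (∗) and the maximality of $\mu$, there are $x\in Z_Y\cap G$ and $w\in K_x$ with $H(x,w)\ne0$.

The polynomial $P_Y$ takes both signs arbitrarily close to $x$. By (‡), it takes both signs at points of $K$ arbitrarily close to $(x,w)$, where $H$ has constant sign. By (8), we have $P_Y^{\mu+1}H\ge0$ on $K$. Hence $\mu$ is odd.

*Step 5: conclusion.* The point $(x,w)$ lies in the chart, so by continuity there is a rational $\zeta\in V$ with $H(x,\sigma(x,\zeta))\ne0$. For all $x'\in Z_Y$ near $x$, the pair $(x',Y)$ is then matched by the smooth map $\sigma(\cdot,\zeta)$.

Let $\mathcal M\subseteq Z$ be the set of pairs matched by $\sigma(\cdot,\zeta)$ for some rational $\zeta$. We have shown that, for generic $Y$ in a nonempty open set, $\mathcal M$ contains a nonempty open part of the fibre $Z_Y$. By (F1), $\mathcal M$ is not meager. There are only countably many rational $\zeta$, so Lemma 10 gives $m\ge\binom{\nu-t+1}{2}$. ∎

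### A.4 Proof of Proposition 2

Put $t=2ks$ and $\nu=D-1$. The bound is trivial if $D\le t+2$, so assume $\nu\ge t+2$. For $x$ in the open unit ball of $\mathbb R^\nu$, consider the input $\hat x=(x,\sqrt{1-\|x\|^2})$. Choose any decomposition $\Psi(\hat x)=\sum_{i\le s}|\psi_i\rangle\langle\psi_i|$, and set
$$
f(x)=(\psi_1,\dots,\psi_s)\in\mathbb C^{sM}\cong\mathbb R^{2sM}.
$$
If $\mathcal O'=\sum_{j\le k}\lambda_j|v_j\rangle\langle v_j|$, then $\operatorname{Tr}[\mathcal O'\Psi(\hat x)]=\sum_{i,j}\lambda_j|\langle v_j|\psi_i\rangle|^2$. This is a real quadratic form of rank at most $t$ in $f(x)$.

For real vectors $a$ and $b$, we have $|\langle a+\mathrm ib|\hat x\rangle|^2=\langle a,\hat x\rangle^2+\langle b,\hat x\rangle^2$. Grouping the $t+1$ rows of $Y$ in pairs, we can therefore write $\|Yx\|^2=\langle\hat x|\mathcal O|\hat x\rangle$, where $\mathcal O\succeq0$ has rank at most $ks+1\le r$.

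By assumption, the classifier with observable $\mathcal O$ and threshold $1$ is reproduced off its decision boundary. So Proposition 3 applies and gives $2sM\ge\binom{D-2ks}{2}$. ∎

## B Proofs of Section 3.2

### B.1 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* (i) Put $j=2k-4$. There are $\binom{D-2k+5}{2}$ quadratic monomials in $x_{j+1},\dots,x_D$. Use them as the real and imaginary parts of a vector $z(x)\in\mathbb C^L$, where $L=\big\lceil\frac12\binom{D-2k+5}{2}\big\rceil$. Let $\Psi(x)$ be the pure state obtained by normalizing
$$
\psi(x)=(1,z(x))\oplus x\in\mathbb C^{1+L}\oplus\mathbb C^D .
$$

Given $(\mathcal O,d)$, choose $c$ such that $\operatorname{Re}\mathcal O+cI\succ0$. Completing the square in $x_1,\dots,x_j$ gives, for unit vectors $x$,
$$
\langle x|\mathcal O|x\rangle-d=B(x)+C(x_{j+1},\dots,x_D)-(d+c).
$$
Here $B$ is a sum of $j$ squares of real linear forms, and $C$ is a quadratic form.

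Pairing the squares as in Appendix A.4, we have $B(x)=\langle x|\mathcal O_B|x\rangle$ with $\operatorname{rank}\mathcal O_B\le k-2$. We also have $C-(d+c)=\operatorname{Re}\langle b|(1,z(x))\rangle$ for some $b\in\mathbb C^{1+L}$. Let $|0\rangle$ be the first basis vector of $\mathbb C^{1+L}$. Then the observable
$$
\mathcal O'=\tfrac12\big(|0\rangle\langle b|+|b\rangle\langle0|\big)\oplus\mathcal O_B
$$
has rank at most $k$ and satisfies $\langle\psi(x)|\mathcal O'|\psi(x)\rangle=\langle x|\mathcal O|x\rangle-d$. We use threshold $0$, so normalizing $\psi(x)$ does not change the labels.

(ii) Write $\Phi(x)=|\varphi\rangle\langle\varphi|$, and let $\Psi(x)$ be the pure state $\varphi\otimes\bar\varphi$. Given $(\mathcal O,d)$, choose $c$ with $\mathcal O+cI\succ0$ and $d+c>0$. There is a vector $v$ with $\langle v|\varphi\otimes\bar\varphi\rangle=\langle\varphi|\mathcal O+cI|\varphi\rangle>0$ for all unit vectors $\varphi$. The observable $|v\rangle\langle v|$ with threshold $(d+c)^2$ gives the same labels as $(\mathcal O,d)$. ∎

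*Proof of Corollary 5.* Propositions 2 and 4 give
$$
\frac12\binom{D-2k}{2}\le M(D,r,k)\le\frac12\binom{D-2k+5}{2}+D+2
$$
for $2\le k\le D/2$, which proves the first statement.

The lower bound also holds for $k=1$. If $k\le D/8$ and $D\ge16$, it is at least $\frac9{64}D^2-\frac3{16}D>D^2/8$, so at least $2n-2$ qubits are needed. By Proposition 4(ii), $2n$ qubits suffice. If $k\ge4$, the upper bound is at most $\frac14D^2-\frac34D+5\le D^2/4$, so $2n-2$ qubits suffice. ∎

### B.2 Proof of Proposition 6

(i) Put
$$
\Psi(x)=\frac1{rD}\,I_r\otimes\big(\Phi(x)\oplus(I-\Phi(x))\big).
$$
Let $\mathcal O=\sum_{i\le r}\lambda_i|v_i\rangle\langle v_i|$ with unit vectors $v_i$. Set $w_i=v_i\oplus0$ if $\lambda_i\ge0$, and $w_i=0\oplus v_i$ otherwise. The vector $b=\sum_i\sqrt{|\lambda_i|}\,|i\rangle\otimes w_i$ satisfies
$$
\langle b|\Psi(x)|b\rangle=\frac1{rD}\Big(\operatorname{Tr}[\mathcal O\Phi(x)]+\sum_{\lambda_i<0}|\lambda_i|\Big).
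$$
So $|b\rangle\langle b|$ gives the same labels after adjusting the threshold.

(ii) Put $\Psi(x)=\frac1sI_s\otimes\Phi(x)$. Since $r\le ks$, we can write $\mathcal O=\sum_{j\le k}\sum_{i\le s}|v_{ji}\rangle\langle v_{ji}|$. Let $b_j=\sum_i|i\rangle\otimes v_{ji}$. The observable $\sum_j|b_j\rangle\langle b_j|$ has rank at most $k$, and its expectation value in $\Psi(x)$ is $\frac1s\operatorname{Tr}[\mathcal O\Phi(x)]$. ∎

## C Proofs of Section 3.3

*Proof of Corollary 7.* Write $\Psi(x)=|\psi(x)\rangle\langle\psi(x)|$, and let $M'$ be the dimension of the span of the vectors $\psi(x)$. Compressing an observable to this span preserves its expectation values and does not raise its rank. Proposition 2 therefore gives $M'\ge\frac12\binom{D-2k}{2}$.

Choose $M'$ inputs with linearly independent states. For any subset of them, there is a vector $v$ such that $\langle v|\psi(x)\rangle$ is $1$ on the subset and $0$ on the other chosen inputs. So the observables $|v\rangle\langle v|$ with threshold $1/2$ shatter these inputs. The second statement is (1). ∎

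*Proof of Corollary 8.* Consider assignments of states $\Psi(x)$ to all inputs, and of pairs $(\mathcal O',d')$ to all pairs $(\mathcal O,d)$, subject to the stated rank and norm bounds. These assignments form a product of compact spaces, and each constraint (2) defines a closed subset.

If every finite set of constraints could be satisfied, then by Tychonoff's theorem all of them could be satisfied at once. After rescaling its observable and threshold, every classifier in $\mathcal C_+^{(\le r)}(\Phi_{\rm amp})$ would then be reproduced off its decision boundary. This contradicts Proposition 2. ∎
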